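# A Dimension-Free Reduction of the Duality Gap for Separable Concave Quadratic Terms with Low-Rank Coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of a convex function plus a separable concave quadratic function on a compact convex domain, under linear constraints in which the columns of the bounded concave variables have rank at most $m$. Let $\rho$ be the largest distance between a concave term and its chord. After a box reduction that retains every global minimizer, the concave variables can be divided into $p$ groups so that the Lagrangian duality gap is at most $\varepsilon\rho$ for every finite closed cover on whose sets the $p$ normalized group sums vary by at most $\delta$. Both $p$ and $\delta$ depend only on $m$ and $\varepsilon$. For rational quadratic programs of this form, an exactly feasible point within $\varepsilon\rho$ of the optimum is found in time $f(m,\varepsilon)$ times a polynomial of fixed degree. No constraint qualification or condition number is involved. Covers by boxes may need exponentially many sets even for $m=1$.

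**Key words:** Global optimization, quadratic programming, duality gap, Shapley–Folkman lemma, fixed-parameter approximation

## 0. Introduction

We study the nonconvex program

$$
\text{(QP)}\qquad \alpha=\min_{(x,y)\in\Omega}\ \phi(x,y),\qquad \phi(x,y)=\psi(x)+\sum_{i=1}^n\,(c_iy_i-\lambda_iy_i^2),
$$

where $\Omega=\{(x,y)\in X\times Y: Ex+Ay\leqslant b\}$ is nonempty, $\lambda_i>0$, and $\psi$ is continuous and convex on the compact convex set $X$. We take $Y=\prod_i[l_i,r_i]$ to be the smallest box containing the $y$-part of $\Omega$. Our parameters are an integer $m\geqslant1$ and a number $\rho$ with

$$
\operatorname{rank}A\leqslant m,\qquad \rho=\tfrac14\max_i\lambda_i(r_i-l_i)^2 .
$$

The bounds on $y$ are not counted as rows of $A$. We assume $\rho>0$, since otherwise (QP) is convex. We speak of the *rational case* when $X$ is a polytope given by inequalities, $\psi$ is quadratic, and all data are rational.

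Completing squares puts every quadratic program over a polytope in this form, with $n$ the number of negative eigenvalues. The case of interest here is $m\ll n$, which arises when many separable concave costs share a few resources. It is NP-hard already for $m=1$.

Let $L(x,y,u)=\phi(x,y)+\langle u,Ex+Ay-b\rangle$. A finite cover $\Lambda$ of the domain by nonempty closed subsets gives the lower bound

$$
\gamma(\Lambda)=\min_{R\in\Lambda}\ \sup_{u\geqslant0}\ \min_{(x,y)\in R}L(x,y,u)\leqslant\alpha. \tag{1}
$$

Building on Ben-Tal et al. [5], Barrientos and Correa [4, Theorem 1.2] show for general continuous data on a compact set that the gap $\alpha-\gamma(\Lambda)$ tends to zero with the diameters of the sets. They derive a branch and bound method for quadratic programs that bisects boxes. Dür and Horst [12] subdivide only the nonconvex variables, Dür [11] extends the convergence theory, and Kannan and Barton [16] determine orders of convergence. For (QP), these results concern sets that become small in all $n$ concave directions.

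Estimates independent of $n$ come from the Shapley–Folkman lemma [1, 6, 10, 22]. They bound the gap of the one-set cover by $m\rho$, and this gap can indeed be of order $\rho$. Arbitrary accuracy, relative to the range of $\phi$, is provided by the schemes of Vavasis [23] and Del Pia [9], which are polynomial for fixed $n$. Vavasis also gives a scheme polynomial in $n$ for knapsack problems. Closest to our algorithm is the work of Brinkop et al. [7] on integer programs with $m$ rows. Their running time is $f(m,\varepsilon)$ times a polynomial, but the constraints may be violated by $\varepsilon$ times the largest coefficient.

We prove that for (QP) the diameter in the theorem of [4] can be replaced by the variation of a bounded number of sums of variables. After a box reduction, it suffices for a gap of $\varepsilon\rho$ that $p$ such sums vary by at most $\delta$ on each set, where $p$ and $\delta$ depend only on $m$ and $\varepsilon$. In the rational case we obtain an exactly feasible point of the same accuracy in time $f(m,\varepsilon)$ times a polynomial of fixed degree. To our knowledge both results are new. They do not cover the nonconvex constraints allowed in [4].

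Several ingredients are borrowed. Grouping similar columns and leaving only the group totals to an integer programming algorithm [18] is standard in approximation schemes; see [7, 14]. We also use objective-based range reduction [20], barycentric spanners [2], the vertex count of [19], and periodic subadditive functions as in [13]. The new step is the removal of a small constraint violation at a cost independent of $n$ and of the conditioning of $A$.

Section 1 proves the rounding lemma behind this step, and Section 2 applies it to (QP). Section 3 contains the theorem on the duality gap and a lower bound for covers by boxes. The algorithm is given in Section 4.

## 1. Rounding a Small Fraction of a Sum

A number in $[0,1]$ is *fractional* if it is neither $0$ nor $1$. Let $g$ be the function of period one with $g(t)=t(1-t)$ on $[0,1]$. It is 1-Lipschitz, vanishes at the integers, is at most $1/4$, and satisfies

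$$
g(a+a')\leqslant g(a)+g(a'). \tag{2}
$$

Indeed, for $a,a'\in[0,1]$ the difference of the two sides is $2aa'$ if $a+a'\leqslant1$, and $2(1-a)(1-a')$ otherwise.

We first recall an argument of Bárány and Grinberg [3].

LEMMA 1.1. *Let $v_1,\dots,v_N$ lie in the unit ball of a norm on $\mathbb R^d$, and let $f\in[0,1]^N$. There is $\chi\in\{0,1\}^N$ such that $\sum_{i\leqslant k}(f_i-\chi_i)v_i$ has norm at most $d$ for every $k$.*

*Proof.* Scan the entries in order. Whenever $d+1$ scanned entries are fractional, move them along a linear dependence of their vectors until one reaches $0$ or $1$. Round the remaining entries at the end to obtain $\chi$. The vector $f'$ held after step $k$ satisfies $\sum_{i\leqslant k}(f_i-f'_i)v_i=0$, and it differs from $\chi$ in at most $d$ of the first $k$ places. □

The next lemma says that some small fraction of any sum of bounded vectors is reproduced, with an error small compared with that fraction, by almost integral coefficients. As in Dirichlet's approximation theorem, the fraction cannot be prescribed.

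LEMMA 1.2. *For every integer $d\geqslant1$ and $\kappa\in(0,1/2]$ there is an integer $q\leqslant(2d/\kappa)^{(2d)^{O(d)}}$ with the following property. For any $N$ and any $v_1,\dots,v_N\in[-1,1]^d$, there are $s\in[1/q,\kappa]$ and $t\in[0,1]^N$ such that*

$$
\sum_i g(t_i)\leqslant\kappa,\qquad \Big\|\sum_i(t_i-s)v_i\Big\|_\infty\leqslant\kappa s. \tag{3}
$$

*For rational data, $s$ and $t$ can be computed in time $f(d,\kappa)$ times a polynomial of fixed degree in the input length.*

*Proof.* For $\tau\in(0,1/2]$ put

$$
\xi=\frac{\tau}{6d},\qquad M_1=\Big\lceil\frac{2d}{\xi}\Big\rceil^d,\qquad \omega=\frac{\kappa}{12d^2M_1},
$$

$$
M_2=\Big\lceil\frac{2d}{\omega\xi}\Big\rceil^d,\qquad M=M_1M_2,\qquad \tau^+=\frac{\omega\xi}{4d^2M}.
$$

Let $\tau_0=1/2$ and $\tau_{j+1}=\tau_j^+$. Let $q$ be the least positive integer such that, with $\ell=\lceil\log_2(d!\,(q/\kappa)^d)\rceil$,

$$
q\geqslant\frac{40d^3M\ell}{\kappa\tau}\qquad\text{for }\tau=\tau_0,\dots,\tau_{4d}. \tag{4}
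$$

It exists because $\ell$ is logarithmic in $q$. The stated bound on $q$ follows from $1/\tau^+\leqslant(2d/(\kappa\tau))^{O(d^2)}$.

*Step 1: cutting the sum into pieces.* Consider the vectors $f^1,\dots,f^q\in\mathbb R^N_+$ satisfying

$$
\sum_{k=1}^q f_i^k=1\quad\text{for all }i,\qquad \sum_i f_i^kv_i=\frac1q\sum_i v_i\quad\text{for all }k.
$$

They form a polytope, which contains the point with all entries $1/q$. Take a vertex and call its vectors $f^k$ *pieces*. A vertex has at most $N+dq$ positive entries. If $n_i$ of them belong to the index $i$, then $\sum_i(n_i-1)\leqslant dq$. The number of fractional entries is therefore $\sum_{n_i\geqslant2}n_i\leqslant2dq$, and at least $q/2$ pieces have at most $4d$ fractional entries.

*Step 2: heavy and light entries.* For each of these pieces, one of the $4d+1$ intervals $(\tau_{j+1},\tau_j]$, $0\leqslant j\leqslant4d$, contains none of the numbers $\min\{f_i^k,1-f_i^k\}$. At least $q/(10d)$ pieces share the same $j$. We keep only these and fix $\tau=\tau_j$, with its associated constants. Each fractional entry is now either *heavy*, at distance more than $\tau$ from $\{0,1\}$, or *light*, at distance at most $\tau^+$.

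An index is heavy in fewer than $1/\tau$ pieces. A greedy selection thus gives a family $T$ of at least $\tau q/(40d^2)$ pieces whose sets of heavy indices are pairwise disjoint. By (4), $|T|\geqslant dM\ell$. If $i$ is heavy in a piece of $T$, we write $f_i$ for that entry.

*Step 3: blocks with comparable bases.* Put $\theta=\kappa/q$. The *generators* of a subfamily $T'\subset T$ are the vectors $v_i$ with $i$ heavy in a piece of $T'$, together with $\theta$ times the $d$ unit vectors. Let $D(T')$ be the largest absolute determinant of $d$ generators. Then $\theta^d\leqslant D(T')\leqslant d!$.

Start with $T_1=T$. For $h=1,\dots,M\ell$, choose a matrix $W_h$ of generators attaining $D(T_h)$. Choose a *block* of exactly $d$ pieces of $T_h$ that includes those supplying columns of $W_h$, and delete it to obtain $T_{h+1}$.

The sequence $D(T_h)$ is nonincreasing and $2^\ell\geqslant d!/\theta^d$. Hence there is a run of $M$ consecutive values of $h$ over which it decreases by a factor of at most $2$. Renumber this run as $1,\dots,M$, and define the norm $|w|=\|W_1^{-1}w\|_\infty$.

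By Cramer's rule and the maximality of $W_1$, we have $|v_i|\leqslant1$ for every index heavy in these blocks. For the same reason the entries of $W_h^{-1}W_1$ are at most $D(T_1)/D(T_h)\leqslant2$ in absolute value. Thus

$$
\|W_h^{-1}w\|_\infty\leqslant2d\,|w|\qquad(w\in\mathbb R^d,\ 1\leqslant h\leqslant M). \tag{5}
$$

*Step 4: two nested returns.* List the heavy indices block by block and apply Lemma 1.1 with the norm $|\cdot|$. Let $S_h$ be the sum of $(f_i-\chi_i)v_i$ over the heavy indices of the first $h$ blocks, with $S_0=0$. Then $|S_h|\leqslant d$.

The ball of radius $d$ is a union of $M_2$ sets of diameter at most $\omega\xi$, and also of $M_1$ sets of diameter at most $\xi$. Apply the pigeonhole principle first to $S_0,S_{M_1},\dots,S_{M_2M_1}$. This gives multiples $h_0<h_1$ of $M_1$ satisfying the first inequality below. Applying it next to $S_{h_0},\dots,S_{h_0+M_1}$ gives $h_0\leqslant h_2<h_3\leqslant h_0+M_1\leqslant h_1$ satisfying the second:

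$$
|S_{h_1}-S_{h_0}|\leqslant\omega\xi,\qquad |S_{h_3}-S_{h_2}|\leqslant\xi. \tag{6}
$$

Let $t^0$ be the sum of the pieces in blocks $h_0+1,\dots,h_1$, and let $s=d(h_1-h_0)/q$. Then $t^0\in[0,1]^N$ and $\sum_it_i^0v_i=s\sum_iv_i$. By (4), $s\in[1/q,\kappa]$.

Let $H$ be the set of indices heavy in these blocks, and $H'\subset H$ the set of those heavy in blocks $h_2+1,\dots,h_3$. Define

$$
t_i^1=\begin{cases}t_i^0,& i\notin H,\\ \chi_i,& i\in H\setminus H',\\ \chi_i+\omega(f_i-\chi_i),& i\in H'.\end{cases}
$$

*Step 5: correcting the error.* The selected pieces have at most $4d^2M$ fractional entries in all. For $i\in H$, every other selected piece has at $i$ an entry that is not heavy and is less than $1-\tau$. That entry is therefore at most $\tau^+$. Consequently $t_i^0\geqslant f_i$ and $\sum_{i\in H}(t_i^0-f_i)\leqslant4d^2M\tau^+=\omega\xi$. By (6), the vector

$$
\Delta=\sum_i(t_i^0-t_i^1)v_i=\sum_{i\in H}(t_i^0-f_i)v_i+(S_{h_1}-S_{h_0})-\omega(S_{h_3}-S_{h_2})
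$$

satisfies $|\Delta|\leqslant3\omega\xi$. By (5), $\Delta=W_{h_3}\nu$ with $\|\nu\|_\infty\leqslant6d\omega\xi=\omega\tau$.

Each column of $W_{h_3}$ is either a vector $v_i$ with $i\in H'$ or $\theta$ times a unit vector. For each column of the first kind, add the corresponding entry of $\nu$ to $t_i^1$, and call the result $t$. For $i\in H'$ the number $t_i^1$ is at distance at least $\omega\tau$ from $0$ and from $1$, so $t\in[0,1]^N$. Only columns of the second kind contribute to the remaining error. Its maximum norm is at most $\theta\leqslant\kappa s$, which is the second inequality in (3).

By (2), the indices outside $H$ contribute at most $4d^2M\tau^+\leqslant\omega$ to $\sum_ig(t_i)$. Those in $H\setminus H'$ contribute nothing. Each of the at most $4d^2M_1$ indices in $H'$ contributes at most $2\omega$. The total is at most $\kappa/12+2\kappa/3<\kappa$.

Finally, Step 1 solves one linear program with $qN$ variables. Apart from summing pieces, the other steps perform a number of arithmetic operations bounded in terms of $d$ and $\kappa$. This gives the running time. □

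## 2. Reducing the Box and Grouping the Variables

We begin by shrinking $Y$ until every variable ranges over a fixed share of its interval at points of low cost.

LEMMA 2.1. *There is a box $Y^*=\prod_i[l_i^*,r_i^*]\subset Y$ such that $\Omega^*=\Omega\cap(X\times Y^*)$ has the following properties.*

*(i) It contains every global minimizer of (QP).*

*(ii) For each $j$ it contains two points at which $\phi\leqslant\alpha+(2m+1)\rho$ and whose coordinates $y_j$ differ by at least $(r_j^*-l_j^*)/2$.*

*In the rational case the box and these points can be computed in polynomial time.*

*Proof.* Let $F_0$ be obtained from $\phi$ by replacing each concave term by its chord, and let $\beta=\min_\Omega F_0\leqslant\alpha$. Then

$$
\phi-F_0=\sum_i\lambda_i(y_i-l_i)(r_i-y_i),
$$

where each term lies in $[0,\rho]$ and vanishes at the bounds.

Given $(x,y)\in\Omega$, the affine function $F_0(x,\cdot)$ attains its minimum over $\{y'\in Y:Ay'=Ay\}$ at a vertex. A vertex has at most $m$ coordinates strictly between their bounds. This is the usual Shapley–Folkman argument, and it gives $\alpha\leqslant\beta+m\rho$. Hence the set

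$$
K=\{(x,y)\in\Omega:F_0(x,y)\leqslant\beta+m\rho\}
$$

contains all global minimizers.

Fix $j$. The function $v(t)=\min\{F_0(x,y):(x,y)\in\Omega,\ y_j=t\}$ is finite and convex on $[l_j,r_j]$, and it attains its minimum $\beta$ at some $\bar t$. Put $t_k=\bar t+2^{-k}(r_j-\bar t)$. Convexity gives

$$
v(t_k)\leqslant\beta+2^{-k}(v(r_j)-\beta). \tag{7}
$$

Let $k\geqslant0$ be least with $v(t_k)\leqslant\beta+m\rho$, and set $r_j^*=t_{\max\{k-1,0\}}$. Since $v$ is nondecreasing to the right of $\bar t$, we have $y_j\leqslant r_j^*$ on $K$. Moreover, $K$ has a point with $y_j=t_k\geqslant(\bar t+r_j^*)/2$. Define $l_j^*$ symmetrically. Then $K\subset\Omega^*$, which proves (i), and $K$ has two points whose coordinates $y_j$ differ by the required amount.

Apply the vertex argument to each of these points while also keeping $y_j$ fixed. The resulting points remain in $K$ and have at most $m+1$ coordinates strictly between their bounds in $Y$. Thus $\phi\leqslant\beta+(2m+1)\rho$ at both, which proves (ii).

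In the rational case, (7) bounds $k$ by a polynomial in the input length. Convex quadratic programs can be solved exactly in polynomial time [17]. □

We substitute the variables with $l_i^*=r_i^*$ and map the others affinely onto $[0,1]$. We keep the names $n,A,b,c,\lambda_i$ for the transformed data, while $\rho$ retains its original value. Then $Y^*=[0,1]^n$, $\operatorname{rank}A\leqslant m$, and

$$
\phi(x,y)=F(x,y)+P(y),\qquad P(y)=\sum_i\lambda_ig(y_i),\qquad 0<\lambda_i\leqslant4\rho,
$$

where $F(x,y)=\psi(x)+\langle c,y\rangle+\text{const}$ is convex.

Append the row $c^T$ to $A$, and let $d\leqslant m+1$ be the rank of the resulting matrix. If $d=0$, neither $F$ nor the constraints $Ex+Ay\leqslant b$ depend on $y$. Then $\alpha=\min_{\Omega^*}F$, and the results below hold with no groups. We therefore assume $d\geqslant1$.

Choose a set $J$ of $d$ independent columns of this matrix. Let $\bar a_i\in\mathbb R^d$ be the coordinates of the $i$-th column in this basis, and let $\bar A=(\bar a_1,\dots,\bar a_n)$. As in [2], whenever a coordinate exceeds $2$ in absolute value we exchange the two columns concerned. Each exchange more than doubles the volume of the basis, so the process stops, after polynomially many steps in the rational case. At the end $\bar a_i\in[-2,2]^d$, and the columns of $\bar A$ in $J$ form the identity. Since $\bar Ay$ determines $Ay$ and $\langle c,y\rangle$,

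$$
(x,y)\in\Omega^*,\ \ y'\in[0,1]^n,\ \ \bar Ay'=\bar Ay\quad\Longrightarrow\quad(x,y')\in\Omega^*,\ \ F(x,y')=F(x,y). \tag{8}
$$

Next, average the $2d$ points supplied by Lemma 2.1(ii) for $j\in J$. Keeping $x$, $\bar Ay$ and the coordinates in $J$ fixed, move the other coordinates to a vertex of the polytope so defined. By (8) and the convexity of $F\leqslant\phi$, we obtain $(x^\circ,y^\circ)\in\Omega^*$ with at most $d$ fractional coordinates $y_i^\circ$ outside $J$ and

$$
F(x^\circ,y^\circ)\leqslant\alpha+(2m+1)\rho,\qquad \frac1{4d}\leqslant y_j^\circ\leqslant1-\frac1{4d}\quad(j\in J). \tag{9}
$$

Now fix $\varepsilon\in(0,1]$ and put $\kappa=\varepsilon/(220m)$. Let $q$ be given by Lemma 1.2 for dimension $m+1$ and this $\kappa$, and define

$$
\eta=\frac1{16(m+1)^2q},\qquad p=\frac{4^{m+1}}{\eta^{m+2}},\qquad \delta=\frac{\varepsilon}{8p}. \tag{10}
$$

These numbers depend only on $m$ and $\varepsilon$.

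Divide $[-2,2]^d$ into cubes of side $\eta$ and $[0,4\rho]$ into intervals of length $4\rho\eta$. Assign each index $i$ to a cube containing $\bar a_i$ and an interval containing $\lambda_i$. This partitions the indices into groups $I_1,\dots,I_p$, some possibly empty. Let $\mu_k=\min_{i\in I_k}\lambda_i$, with $\mu_k=0$ for an empty group, and define

$$
z_k(y)=\sum_{i\in I_k}y_i,\qquad \bar P(y)=\sum_{k=1}^p\mu_k\,g(z_k(y)),\qquad \Phi=F+\bar P .
$$

By (2) we have $\bar P\leqslant P$, so $\Phi\leqslant\phi$. The function $\Phi$ has only $p$ nonconvex terms, and the next result shows that little is lost by minimizing it instead of $\phi$.

PROPOSITION 2.2. *For every $(x,y)\in\Omega^*$ there are $(\hat x,\hat y)\in\Omega^*$ and $s\in(0,1/2]$ such that*

$$
\phi(\hat x,\hat y)\leqslant(1-s)\Phi(x,y)+s\alpha+\varepsilon\rho/4. \tag{11}
$$

*Consequently,*

$$
\alpha-\varepsilon\rho/2\leqslant\min_{\Omega^*}\Phi\leqslant\alpha. \tag{12}
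$$

*In the rational case, $(\hat x,\hat y)$ can be computed from a rational $(x,y)$ in time $f(m,\varepsilon)$ times a polynomial of fixed degree.*

*Proof.* We first reduce the number of fractional coordinates. The function $\bar P$ coincides with a concave quadratic on the polytope

$$
\{y''\in[0,1]^n:\ \bar Ay''=\bar Ay,\ \ \lfloor z_k(y)\rfloor\leqslant z_k(y'')\leqslant\lfloor z_k(y)\rfloor+1\ \text{ for all }k\}.
$$

Minimizing the linearization of this quadratic at $y$ gives a vertex where $\bar P$ is no larger than at $y$.

Suppose this vertex has $e$ fractional coordinates. They are determined by the $d$ equations and the active group constraints. An active group has an integer sum, so it contains either no fractional coordinate or at least two. Hence $e\leqslant d+e/2$. By (8), we may thus assume that $y$ has at most $2d$ fractional coordinates.

Within each group, redistribute the sum of the fractional coordinates among them so that at most one remains fractional. Call the result $y'$. The group sums are unchanged and at most $2d$ coordinates have moved, so the definition of the groups gives

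$$
\|\bar A(y-y')\|_\infty\leqslant2d\eta,\qquad P(y')\leqslant\bar P(y)+2d\eta\rho. \tag{13}
$$

The point $(x,y')$ may be infeasible. To repair it, let $U$ consist of $J$ and the indices at which $y'$ or $y^\circ$ is fractional, so that $|U|\leqslant4d$. Apply Lemma 1.2 to the vectors

$$
v_i=\tfrac12(y_i^\circ-y_i')\,\bar a_i,\qquad i\notin U,
$$

padded with zeros to dimension $m+1$. This gives $s\in[1/q,\kappa]$ and numbers $t_i$ for $i\notin U$. Set $t_i=s$ for $i\in U$, and define

$$
\tilde y_i=y_i'+t_i(y_i^\circ-y_i'),\qquad (\hat x,\bar y)=(1-s)(x,y)+s(x^\circ,y^\circ)\in\Omega^* .
$$

By (3), (10) and (13), the vector

$$
\nu=\bar A(\bar y-\tilde y)=(1-s)\bar A(y-y')-2\sum_{i\notin U}(t_i-s)v_i
$$

satisfies

$$
\|\nu\|_\infty\leqslant2d\eta+2\kappa s\leqslant\frac s{8d}+\frac s{8d}=\frac s{4d}.
$$

By (9), each $\tilde y_j$ with $j\in J$ is at distance at least $s/(4d)$ from $0$ and from $1$. Adding $\nu$ to these coordinates therefore gives $\hat y\in[0,1]^n$ with $\bar A\hat y=\bar A\bar y$. From (8), (9) and convexity, $(\hat x,\hat y)\in\Omega^*$ and

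$$
F(\hat x,\hat y)\leqslant(1-s)F(x,y)+s\alpha+(2m+1)\kappa\rho. \tag{14}
$$

For $i\notin U$, the coordinate $\hat y_i$ equals $0$, $1$, $t_i$ or $1-t_i$. Thus $\sum_{i\notin U}g(\hat y_i)\leqslant\kappa$. Also $\sum_{i\in U}|\hat y_i-y_i'|\leqslant5ds\leqslant5d\kappa$. As $g$ is 1-Lipschitz and $\eta\leqslant\kappa$, (13) yields

$$
P(\hat y)\leqslant P(y')+4(1+5d)\kappa\rho\leqslant\bar P(y)+(4+22d)\kappa\rho .
$$

Since $\bar P(y)\leqslant P(y)\leqslant2d\rho$, it follows that

$$
P(\hat y)\leqslant(1-s)\bar P(y)+(4+24d)\kappa\rho. \tag{15}
$$

Adding (14) and (15) proves (11), because $(2m+5+24d)\kappa\leqslant55m\kappa=\varepsilon/4$.

The left side of (11) is at least $\alpha$ and $1-s\geqslant1/2$, which gives the first inequality in (12). The second follows from $\Phi\leqslant\phi$ and Lemma 2.1(i). The construction uses one linear program and one application of Lemma 1.2, which gives the running time. □

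## 3. Reducing the Duality Gap

In the original variables, the group sums are $z_k=\sum_{i\in I_k}(y_i-l_i^*)/(r_i^*-l_i^*)$. For a finite closed cover $\Lambda$ of $X\times Y^*$ we put

$$
\operatorname{osc}(\Lambda)=\max_{R\in\Lambda}\ \max_{1\leqslant k\leqslant p}\Big(\max_Rz_k-\min_Rz_k\Big).
$$

This quantity takes the place of the largest diameter in [4, Theorem 1.2]. Our main result is the following.

THEOREM 3.1. *For every $m\geqslant1$ and $\varepsilon\in(0,1]$ there is an integer*

$$
p\leqslant(2m/\varepsilon)^{(2m)^{O(m)}},
$$

*depending only on $m$ and $\varepsilon$, with the following property. Every problem (QP) with $\operatorname{rank}A\leqslant m$ admits a box $Y^*\subset Y$ retaining all global minimizers, and disjoint groups $I_1,\dots,I_p$ of concave variables, such that*

$$
0\leqslant\alpha-\gamma(\Lambda)\leqslant\varepsilon\rho
$$

*for every finite closed cover $\Lambda$ of $X\times Y^*$ with $\operatorname{osc}(\Lambda)\leqslant\delta=\varepsilon/(8p)$.*

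*Proof.* Take the box and the groups of Section 2. The bound on $p$ follows from (10) and Lemma 1.2. Weak duality on a set containing a minimizer gives $\gamma(\Lambda)\leqslant\alpha$.

Let $R\in\Lambda$. There are intervals $Z_k$ of length $\delta$ such that $R$ lies in the compact convex set

$$
\hat R=\{(x,y)\in X\times Y^*: z_k(y)\in Z_k\text{ for all }k\}.
$$

Put $C=\sum_k\mu_k\min_{Z_k}g$. Since $g$ is 1-Lipschitz and $\mu_k\leqslant4\rho$,

$$
C\leqslant\bar P\leqslant C+4\rho p\delta=C+\varepsilon\rho/2\qquad\text{on }\hat R. \tag{16}
$$

In particular, $\phi\geqslant F+C$ on $\hat R$.

The function $F(x,y)+\langle u,Ex+Ay-b\rangle$ is continuous, convex on the compact convex set $\hat R$, and affine in $u$. The minimax theorem [21] therefore allows the minimum over $\hat R$ and the supremum over $u\geqslant0$ to be exchanged. With the minimum over an empty set read as $+\infty$, we get

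$$
\sup_{u\geqslant0}\min_RL\ \geqslant\ C+\min_{\hat R\cap\Omega}F\ \geqslant\ \min_{\Omega^*}\Phi-\varepsilon\rho/2\ \geqslant\ \alpha-\varepsilon\rho,
$$

by (16) and (12). □

REMARK. At most $2n$ further sets extend $\Lambda$ to a cover of $X\times Y$ without changing $\gamma(\Lambda)$. If $r_j^*<r_j$, add the slab $y_j\geqslant r_j^*$. In the notation of Lemma 2.1, the same minimax argument bounds its dual value from below by $v(r_j^*)>\beta+m\rho\geqslant\alpha$. The slabs $y_j\leqslant l_j^*$ with $l_j^*>l_j$ are treated alike.

A cover is useful only if the Lagrangian can be minimized on its sets. On a slice defined by the coordinates of $Ay$, that minimization would be a problem of the same kind as (QP). Sums over disjoint groups avoid this difficulty.

PROPOSITION 3.2. *There is a cover with $\operatorname{osc}(\Lambda)\leqslant\delta$ by at most $\lceil n/\delta\rceil^p$ sets of the form*

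$$
\{(x,y)\in X\times Y^*:\ \zeta_k\leqslant z_k(y)\leqslant\zeta_k'\ \text{ for all }k\}.
$$

*On any such set, once the coefficients of $L(\cdot,\cdot,u)$ are known, its minimization requires one convex program over $X$ and $O(n^2)$ further arithmetic operations.*

*Proof.* For the cover, divide the range $[0,|I_k|]$ of each $z_k$ into intervals of length at most $\delta$.

The minimization separates into $x$ and the nonempty groups. In a group we minimize a separable concave function over a cube with one two-sided constraint on the sum. The minimum is attained at a vertex. A vertex is either integral, or has exactly one fractional coordinate and sum $\zeta_k$ or $\zeta_k'$. Sort the variables by the cost of raising them from $0$ to $1$. For each number of ones, and for each choice of the fractional coordinate and of the sum, the best vertex takes the cheapest available variables. There are $O(|I_k|)$ candidates, each evaluated in $O(|I_k|)$ operations. □

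For fixed $m$ and $\varepsilon$ this cover has polynomially many sets. A continuous version of Jeroslow's example [15] shows that boxes cannot achieve the same.

PROPOSITION 3.3. *Let $n=2k+1\geqslant3$ and consider*

$$
\min\Big\{\sum_iy_i(1-y_i):\ \sum_iy_i=n/2,\ y\in[0,1]^n\Big\},
$$

*for which $m=1$ and $\alpha=\rho=1/4$. No smaller box contains all minimizers, and every cover of $[0,1]^n$ by boxes with $\gamma(\Lambda)>0$ has at least $\binom{n+1}{k+1}\geqslant2^{n+1}/(n+2)$ sets.*

*Proof.* By (2) the objective is at least $g(n/2)=1/4$. Equality holds at every point with $k$ zeros, $k$ ones and one coordinate $1/2$, and these points lie in no smaller box.

There are $\binom{n+1}{k+1}$ points of $\{0,1\}^n$ with sum $k$ or $k+1$. A box containing two of them contains all points obtained by mixing their coordinates. It therefore contains a 0–1 point with sum $k$ and one with sum $k+1$. For every multiplier, the values of $L$ at these two points add up to zero, so the dual value of the box is at most zero. □

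Thus the method of [4], with any tolerance below $1/4$, generates exponentially many boxes on this example, and no other rule for splitting boxes can do better.

## 4. The Algorithm

We now turn to the rational case. Instead of listing the sets of Proposition 3.2, we use the periodicity of $g$ to search them by integer programming.

We rely on the following theorem of Del Pia [8], which extends that of Lenstra [18]. A rational convex quadratic function can be minimized exactly over the points of a rational polyhedron with $p$ prescribed integer coordinates, in time $f_0(p)$ times a polynomial of fixed degree in the input length.

ALGORITHM.

1. Compute $Y^*$, $\bar A$, $(x^\circ,y^\circ)$ and the groups as in Section 2. Put $N=\lceil1/\delta\rceil$.

2. For each $j\in\{0,\dots,N-1\}^p$, put $Z_k=[j_k/N,(j_k+1)/N]$ and compute
$$
\Gamma_j=\sum_k\mu_k\min_{Z_k}g+\min\{F(x,y):\ (x,y)\in\Omega^*,\ w\in\mathbb Z^p,\ z_k(y)-w_k\in Z_k\text{ for all }k\}.
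$$

3. Let $\Gamma=\min_j\Gamma_j$, and let $(x,y)$ be a minimizer in a program attaining it.

4. Apply Proposition 2.2 to $(x,y)$. Return $(\hat x,\hat y)$, in the original coordinates, and $\Gamma$.

THEOREM 4.1. *In the rational case of (QP), with $\operatorname{rank}A\leqslant m$ and rational $\varepsilon\in(0,1]$, the algorithm returns a point $(\hat x,\hat y)\in\Omega$ and a number $\Gamma$ such that*

$$
\Gamma\leqslant\alpha\leqslant\phi(\hat x,\hat y)\leqslant\Gamma+\varepsilon\rho .
$$

*Its running time on a Turing machine is $f(m,\varepsilon)$ times a polynomial in the input length whose degree is an absolute constant.*

*Proof.* Every point of $\Omega^*$ is feasible, with a suitable $w$, in one of the programs of Step 2. By periodicity, (16) holds on the feasible set of each program, with $C$ the first term of $\Gamma_j$. Hence

$$
\Gamma\leqslant\min_{\Omega^*}\Phi\leqslant\alpha,\qquad \Phi(x,y)\leqslant\Gamma+\varepsilon\rho/2 .
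$$

With (12), the second inequality gives $\alpha\leqslant\Gamma+\varepsilon\rho$. Substituting both bounds in (11),

$$
\phi(\hat x,\hat y)\leqslant\Gamma+\Big(\frac{1-s}2+s+\frac14\Big)\varepsilon\rho\leqslant\Gamma+\varepsilon\rho .
$$

Step 1 is polynomial apart from the constants (10). Step 2 solves $N^p$ convex quadratic programs with $p$ integer variables, and $N$ and $p$ depend only on $m$ and $\varepsilon$. Step 4 is covered by Proposition 2.2. □

For concave programs, the guarantee implies the one used in [9, 23].

COROLLARY 4.2. *If in addition $\psi$ is affine, then $\phi(\hat x,\hat y)-\alpha\leqslant\varepsilon(\max_\Omega\phi-\alpha)$.*

*Proof.* Let $j$ attain the maximum defining $\rho$. Since $Y$ is minimal, $\Omega$ has points with $y_j=l_j$ and with $y_j=r_j$. At their midpoint, $\phi$ exceeds the average of its two values by at least $\rho$. Hence $\rho\leqslant\max_\Omega\phi-\alpha$. □

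## 5. Concluding Remarks

Unless P = NP, neither parameter can be removed from Theorem 4.1. Consider the minimization of $\sum_iy_i(1-y_i)$ over $[0,1]^n$ subject to $Ay=b$, with integer data and $|a_{ji}|\leqslant a$. The value is zero if there is a 0–1 solution. Otherwise every feasible point is at $\ell_1$-distance at least $1/a$ from $\{0,1\}^n$, and the value is at least $1/(2a)$. Since $\rho\leqslant1/4$, the tolerance $\varepsilon=1/a$ separates the two cases. Exact cover, where $a=1$, excludes polynomial time for fixed $\varepsilon$ and unrestricted $m$. Subset sum excludes time polynomial in the input length and $\log(1/\varepsilon)$ for $m=1$.

Our constants are far too large for direct computation, and we do not claim that they are sharp. Two questions remain:

1. Can the bound on $p$ in Theorem 3.1 be lowered to $(2m/\varepsilon)^{O(m)}$? This would follow from a bound $q\leqslant(2d/\kappa)^{O(1)}$ in Lemma 1.2, but might also be reached by another grouping.

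2. Does Theorem 3.1 extend to separable terms that are neither convex nor concave, or to nonconvex separable constraints under a suitable regularity assumption?
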